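# The Cost of Computing in Superposition at Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Some of the features that probes find in a neural network may never have been learned. Hänni et al. (2024) showed that a ReLU layer with Gaussian weights already $\varepsilon$-linearly represents all pairwise ANDs of $m$ boolean features. Its width is polylogarithmic in $m$ when at most a constant number $s$ of the features are active. In this work, we determine how that width depends on $s$.

For every fixed $\varepsilon<1/4$ and large $m$, width $s^{\Theta(s^{1/3})}$ is necessary and, up to a factor $\log m$, sufficient. Designed weights in the same architecture need only $s^{O(1)}\log m$ neurons. The lower bound holds for a single AND and for arbitrary real read-offs. For $\log^3m\ll s\le m^{1/4}$, no width polynomial in $m$ is enough. We also determine the effect of biases and of depth: a second random layer lowers the exponent $1/3$ to $1/5$, and no further bias-free layers can lower it again. Our results extend to XOR and to every other gate that affine functions cannot approximate.

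## 1 Introduction

Mechanistic interpretability often treats a successful linear probe as evidence about what a network computes. Superposition, in which features outnumber neurons (Elhage et al., 2022), complicates this inference. Hänni, Mendel, Vaintrob and Chan (2024) introduced the *Universal AND* (U-AND) task, which asks one layer to make all $\binom m2$ pairwise ANDs of a sparse input linearly readable. Their Theorem 3 says that a bias-free Gaussian ReLU layer does this with no training. They conclude that probes may detect features which the model does not use.

That theorem treats the sparsity $s$ as a constant, and its read-off is scaled for one value of the input norm. The full proof, in their Appendix D.2, assumes that all inputs lie near a sphere, and its bounds are then polynomial in $s$. They remove the assumption by placing a hand-built "norm-balancer" network in front of the random layer.

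We ask whether the random layer can keep polynomial width without this help, and show that it cannot.

| Network | Width for U-AND |
|---|---|
| One bias-free layer, designed weights | $s^{O(1)}$ |
| One bias-free Gaussian layer, inputs of equal norm | $s^{O(1)}$ |
| One bias-free Gaussian layer, all $s$-sparse inputs | $s^{\Theta(s^{1/3})}$ |
| Bias-free Gaussian ReLU network of the best depth | $s^{\Theta(s^{1/5})}$ |

*Table 1. Widths for fixed $\varepsilon<1/4$ and large $m$. The upper bounds carry a further factor $\log m$.*

- In Section 2, we define the task for an arbitrary boolean gate.
- In Section 3, we prove matching bounds for one layer, and show how they change with the number of features, the biases and the range of input sparsities.
- In Section 4, we prove a lower bound for homogeneous networks of any depth, including networks that normalize their input. Two random ReLU layers attain it.

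The main body gives proof sketches. Complete proofs are in Appendix A.

## 2 Background and setup

### 2.1 Notation and conventions

**Inputs.** An input is a vector $b\in\{0,1\}^m$ whose *weight* $t=\|b\|_1$ is at most $s$. We assume $m\ge s^4$ throughout.

**Gates.** Fix a gate $g:\{0,1\}^n\to\{0,1\}$. Its *universal circuit* outputs $g(b_{k_1},\dots,b_{k_n})$ for every tuple of distinct indices. U-AND is the case $g(y)=y_1y_2$. The error of the best degree-$q$ approximation to $g$ is
$$\varepsilon_q(g)=\min_{\deg p\le q}\ \max_{y\in\{0,1\}^n}|g(y)-p(y)|.$$
For example, $\varepsilon_1(\mathrm{AND})=1/4$ and $\varepsilon_1(\mathrm{XOR})=1/2$.

**Constants.** The gate $g$, the error $\varepsilon>0$ and the degree $q$ are fixed. The letters $c,C$ denote positive constants depending only on these, and $s$ is sufficiently large in terms of them. Logarithms are natural, and $s/0=\infty$.

### 2.2 Linear representations in random layers

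**Definition 1** (Hänni et al., 2024). Activations $\vec a(b)\in\mathbb R^d$ *$\varepsilon$-linearly represent* a boolean feature $f$ if there are $r_0\in\mathbb R$ and $r\in\mathbb R^d$ with
$$|r_0+r\cdot\vec a(b)-f(b)|<\varepsilon\quad\text{for every input }b.$$

The read-off $(r_0,r)$ may depend on all the weights of the network, and we place no bound on its size.

**Definition 2.** A *Gaussian layer with bias variance $\beta$* has activations $a_i(b)=\mathrm{ReLU}(w_i\cdot b+\theta_i)$ for $i\le d$, with independent $w_i\sim\mathcal N(0,I_m)$ and $\theta_i\sim\mathcal N(0,\beta)$. Let $d^*$ be the least width at which, with probability at least $1/2$, it $\varepsilon$-linearly represents all outputs of the universal circuit of $g$.

A common rescaling of weights and biases can be absorbed into $r$, so $\beta=0$ is the setting of Hänni et al.'s Theorem 3. All our lower bounds hold even if only the single output $g(b_1,\dots,b_n)$ is required. All our upper bounds hold with probability at least $1-1/m$.

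## 3 Universal ANDs in a single random layer

### 3.1 A Gaussian layer needs stretched-exponential width

**Theorem 1** (Width at initialization). *Let $\varepsilon<\varepsilon_1(g)$, $\beta=0$ and $m\ge s^{s^{1/3}}$. Then*
$$s^{c\,s^{1/3}}\ \le\ d^*\ \le\ s^{C s^{1/3}}\log m.$$

*Proof (sketch).* Take $g=\mathrm{AND}$. Apart from its linear part, ReLU has Hermite components only in even degrees. From the component of degree $2k$ we can read off $b_1b_2\,t^{1/2-k}$. To obtain $b_1b_2$ itself, we need an odd polynomial in $t^{-1/2}$ that is close to $1$ at $t=2,\dots,s$.

Interpolating at the first $K$ integers costs degree $O(K)$. A Chebyshev polynomial handles the rest at degree $O(\sqrt{s/K})$. These costs balance at $K=s^{1/3}$, and the coefficients then have size $s^{O(K)}$.

For the lower bound, we first show that no neuron is close to the span of the others, which forces every successful read-off to be small. Averaging such a read-off over the inputs of each weight then produces a polynomial of the above kind, of degree $O(1+\log d/\log s)$. A complex-analytic argument shows that this degree must be $\Omega(s^{1/3})$. ∎

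### 3.2 Polynomial width fails once the sparsity exceeds $\log^3 m$

A layer much wider than $m$ can also read off $\sum_jb_j$, and so can measure the weight directly. This helps only a little.

**Theorem 2** (Any number of features). *Let $\varepsilon<\varepsilon_1(g)$ and $\beta=0$, and put $E=\min\{s^{1/3},(s\log^2m)^{1/5}\}$. Then*
$$e^{cE}\ \le\ d^*\ \le\ s^{CE}\log m.$$

*Proof (sketch).* Positive powers of $t$ up to $t^J$ are now available, at a price of $m^{\Theta(J)}$ in width. With negative powers down to $t^{-K}$ and $1\le J\le K$, the approximation problem is solvable exactly when $K^3J^2=\Omega(s)$. We then minimize $K+J\log m$. ∎

If $s/\log^3m\to\infty$, then $E/\log m\to\infty$. In this range, a Gaussian layer needs more than polynomially many neurons to represent one AND. The naive construction represents all of them with $\binom m2$ neurons.

### 3.3 Large biases or a narrow range of weights restore polynomial width

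**Theorem 3** (Biases and restricted inputs). *Let $\varepsilon<\varepsilon_1(g)$, $0\le\beta\le s$ and $m\ge s^{s^{1/3}}$. Restrict the inputs to weights $s_0\le t\le s$, for an integer $0\le s_0\le s/4$. Put*
$$D=\min\Big\{s^{1/3},\sqrt{\tfrac{s}{s_0+\beta}}\Big\},\qquad \Lambda=D\log\Big(2+\frac{D+s_0}{1+\beta}\Big).$$
*Then $s^{-C}e^{c\Lambda}\le d^*\le s^Ce^{C\Lambda}\log m$.*

*Proof (sketch).* The variable $t$ is replaced by $t+\beta$. Its range starts at $s_0+\beta$, so a Chebyshev polynomial of degree $O(\sqrt{s/(s_0+\beta)})$ covers all of it. The logarithmic factor in $\Lambda$ is the price of each degree. ∎

Theorem 1 is the case $s_0=\beta=0$, and biases as large as the individual weights leave it unchanged. For $s_0=0$, the bounds become polynomial in $s$ only when $\beta=\Omega(s/\log^2s)$. For $\beta=0$ and $s_0=s/\kappa$ with $4\le\kappa\le s^{2/3}$, we get $\Lambda=\Theta(\sqrt\kappa\log s)$. So the difficulty does not come only from inputs with very few active features.

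For comparison, we record four easy cases. Parts (b) and (d) are variants of constructions of Hänni et al.

**Proposition 4.** *A bias-free Gaussian layer of width $s^{O(1)}\log m$*

*(a) $\varepsilon$-linearly represents the universal circuit of $g$ if $\varepsilon>\varepsilon_1(g)$;*

*(b) $\varepsilon$-linearly represents U-AND on the inputs of any one weight;*

*(c) makes every pairwise AND linearly separable on all $s$-sparse inputs.*

*Moreover, (d) some bias-free ReLU layer of width $s^{O(1)}\log m$ $\varepsilon$-linearly represents U-AND on all $s$-sparse inputs.*

By (a), the threshold $\varepsilon_1(g)$ in our theorems is sharp. By (d), the lower bounds come from the initialization, since the architecture itself can do the task.

## 4 Deep networks at initialization

### 4.1 No homogeneous network avoids the lower bound

**Definition 3.** Let $q\ge0$ be an integer. A *Gaussian network of degree $q$* has activations
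$$\vec a(b)=t^{q/2}F\big(Wb/\sqrt t\big)\qquad(b\ne0).$$
Here $W$ is an $N\times m$ standard Gaussian matrix, $N$ is arbitrary, and $F:\mathbb R^N\to\mathbb R^d$ is any measurable map chosen independently of $W$. If $q\ge1$, we set $\vec a(0)=0$.

A bias-free ReLU network at Gaussian initialization has degree $1$, whatever its depth and hidden widths. A network that first normalizes $b$ or $Wb$ has degree $0$, whatever biases and nonlinearities follow. We may also read $W$ as a Gaussian feature encoding, so the definition covers inputs in superposition.

**Theorem 5** (Any depth). *Let $\varepsilon<\varepsilon_q(g)$. If a Gaussian network of degree $q$ $\varepsilon$-linearly represents $g(b_1,\dots,b_n)$ with probability at least $1/2$, then*
$$d\ \ge\ s^{-C}\min\big\{m,\ s^{c\,s^{1/5}}\big\}.$$

*Proof (sketch).* The map $F$ need not have any finite moments. We use spare columns of $W$ as a reference sample, and discard the few points at which some read-off is large compared with its values on that sample. Averaging again gives a polynomial in $t^{-1/2}$ with no constant term. It need not be odd, which lowers the required degree to $s^{1/5}$. ∎

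### 4.2 Two layers attain the lower bound

**Theorem 6** (Two random layers). *Let $\vec a(b)=\mathrm{ReLU}(W_2\,\mathrm{ReLU}(W_1b))$, where $W_1,W_2$ are independent standard Gaussian matrices with $d$ rows. This network $\varepsilon$-linearly represents the universal circuit of $g$ if $d\ge s^{Cs^{1/5}}\log m$. For $n=2$, it also does so if $d\ge Cms^2\log m$.*

*Proof (sketch).* The mean activation of the first layer estimates $\sqrt t$. The second layer uses this as an extra linear factor, which turns odd polynomials into even ones. ∎

For U-AND and $q=1$, both terms of the minimum in Theorem 5 are therefore attained.

## 5 Related Work

Adler and Shavit (2024) bound the parameters and neurons needed to compute prescribed families of ANDs in superposition. Garg et al. (2026) show that linear encoding with linear read-off needs a dimension nearly quadratic in $s$. Li et al. (2026) find sharp thresholds of order $s\log m$ for threshold gates that read a Gaussian dictionary on random inputs. Shi et al. (2026) survey the area and state the U-AND guarantees for fixed sparsity. The lower bounds in this literature are polynomial in $s$ and $m$, and we know of no earlier superpolynomial lower bound for U-AND.

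Random features are known to be poor $L^2$ approximators of single neurons and of high-degree functions on continuous domains (Yehudai & Shamir, 2019; Kamath et al., 2020; Ghorbani et al., 2021; Hsu et al., 2021). Our target is a quadratic monomial on sparse boolean inputs, and it is easy at each individual weight. The absence of higher odd harmonics from a bias-free ReLU layer is well known (Bach, 2017; Basri et al., 2019).

Several of our tools have earlier sources. The exponent $1/3$ for polynomials bounded at reciprocals of integers appears in quantum query complexity (Zhandry, 2012; Aaronson et al., 2020). The latter paper develops lower bounds through Laurent polynomials, and records the device of combining interpolation with a Chebyshev polynomial. Laurent approximation of the square root underlies extended Krylov methods (Druskin & Knizhnerman, 1998). The first step of Lemma 7 is an analogue of a theorem of Rakhmanov (2007), proved by sampling with a Gaussian multiplier (Schmeisser & Stenger, 2007). Our read-offs are sampled as in Rahimi and Recht (2008), and the reference sample in Theorem 5 uses the leave-one-out argument of Cohen et al. (2015).

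## 6 Discussion

### 6.1 Summary

The dependence on sparsity in the random-initialization theorem of Hänni et al. is $s^{\Theta(s^{1/3})}$. This is consistent with their theorem, in which $s$ is constant. It shows that the sphere assumption behind their polynomial bounds cannot be dropped, and that further bias-free random layers cannot replace the norm-balancer.

### 6.2 Practical Takeaways for Mechanistic Interpretability

**Separability and calibration.** At initialization, ANDs are cheap to separate and very expensive to read off at the right scale. Random weights thus remain a possible explanation for high probe accuracy on arbitrary boolean combinations, such as that reported by Marks (2024).

**A possible test for unused features.** The cheapest AND read-off in a random layer is proportional to $b_kb_\ell/\sqrt t$. In our model, a probe whose response stays flat over a wide range of $t$ is evidence of structure beyond Gaussian initialization with small biases.

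### 6.3 Limitations and future work

Our bounds are asymptotic, treat $\varepsilon$ as fixed, and require accuracy on every input. They give no obstruction when the input norm is tightly concentrated. The exponents in Theorem 2 differ by a factor $\log s$. Theorem 5 does not cover architectures that mix degrees, such as a residual stream added to a normalized branch. We have not tested the proposed diagnostic on trained models.

## Impact Statement

This work is theoretical. Its intended use is to clarify what linear probes can establish.

## References

Aaronson, S., Kothari, R., Kretschmer, W., and Thaler, J. Quantum lower bounds for approximate counting via Laurent polynomials. *CCC*, 2020.

Adler, M. and Shavit, N. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.

Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

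Basri, R., Jacobs, D., Kasten, Y., and Kritchman, S. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Druskin, V. and Knizhnerman, L. Extended Krylov subspaces: approximation of the matrix square root and related functions. *SIAM J. Matrix Anal. Appl.*, 1998.

Elhage, N. et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

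Hänni, K., Mendel, J., Vaintrob, D., and Chan, L. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.

Hsu, D., Sanford, C., Servedio, R., and Vlatakis-Gkaragkounis, E.-V. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge, 1997.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

Li, X., Lin, L., Shi, D., Jiang, J., Gao, J., and Han, A. The ball and the box: two geometries of computation in superposition. arXiv:2610.11744, 2026.

Marks, S. What's up with LLMs representing XORs of arbitrary features? *AI Alignment Forum*, 2024.

Rahimi, A. and Recht, B. Uniform approximation of functions with random bases. *Allerton*, 2008.

Rakhmanov, E. A. Bounds for polynomials with a unit discrete norm. *Ann. of Math.*, 2007.

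Schmeisser, G. and Stenger, F. Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.*, 2007.

Shi, D., Li, X., Han, A., and Hernández-Lobato, J. M. Feature superposition in neural networks: from theory to practice. arXiv:2609.06862, 2026.

Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

Zhandry, M. How to construct quantum random functions. *FOCS*, 2012.

## A Precise statements and proofs

Write $\tau=t+\beta$. For $\tau>0$, define the unit vector
$$x=x(b)=(\sqrt\beta,b_1,\dots,b_m)/\sqrt\tau,$$
with coordinates $x_0,\dots,x_m$. A Gaussian layer is then $\vec a(b)=\sqrt\tau\,\mathrm{ReLU}(Wx)$, where $W$ is standard Gaussian with columns $W_0,\dots,W_m$. The standard facts (F1)–(F4) are stated in Appendix B.

### A.1 Approximating a constant by powers of $\sqrt\tau$

**Lemma 7** (Degree lower bound). *Let $1\le H\le K$ be integers, let $A\ge60K$, and let $\delta>0$. Suppose that*
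$$\gamma(\tau)=\sum_{i=-K}^{H}c_i\tau^{i/2},\qquad c_0=0,$$
*satisfies $\delta\le\gamma\le1$ on $(\beta+\mathbb Z)\cap[A/2,s]$. Then $s\le C_\delta A(KH)^4$. If only odd $i$ occur, then $s\le C_\delta A(KH)^2$.*

*Proof.* We may assume $A<s/2$. Call the elements of $\beta+\mathbb Z$ lattice points.

*Step 1: $|\gamma|\le7$ on the whole interval $[A,s/2]$.* Fix a non-lattice point $\tau_0$ in this interval. We start with a crude bound on the complex disc $|\tau-\tau_0|\le\tau_0/2$.

Put $v=\sqrt{\tau/\tau_0}$, so that $v^K\gamma$ is a polynomial in $v$ of degree at most $2K$. Choose $2K+1$ lattice points in $[\tau_0/2,2\tau_0]$ with common spacing $\lfloor\tau_0/2K\rfloor$. Their $v$-values lie in $[2^{-1/2},2^{1/2}]$ and are at least $1/(12K)$ apart. On the disc, $|v|\ge2^{-1/2}$ and $v$ is within distance $3$ of each node. Lagrange interpolation gives
$$|\gamma|\le2^K\sum_{j=0}^{2K}\frac{(36K)^{2K}}{j!\,(2K-j)!}\le2^K(36e)^{2K}\le e^{10K}.$$

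Now translate the nearest lattice point to $0$. This turns $\gamma$ into a function $\Gamma$ and $\tau_0$ into a point $z_0$ with $|z_0|\le1/2$. Choose $R\in(\mathbb Z+\frac12)\cap[\tau_0/4,\tau_0/4+1]$, so that $R\ge15K$. The square $|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le R$ lies inside the translated disc. Integrate
$$\frac{\sin\pi z_0}{\sin\pi z}\cdot\frac{\sin(z-z_0)}{(z-z_0)^2}\,e^{-(z-z_0)^2/R}\,\Gamma(z)$$
around its boundary.

The residue at $z_0$ is $\Gamma(z_0)$. The residue at an integer $l$ has modulus at most $\min\{1,|l-z_0|^{-2}\}$, and these bounds sum to less than $6$. On the boundary, with $y=\mathrm{Im}\,z$, we have
$$|\sin\pi z|\ge\tfrac14e^{\pi|y|},\qquad|\sin(z-z_0)|\le e^{|y|},\qquad|e^{-(z-z_0)^2/R}|\le e^{|y|-(\mathrm{Re}\,z-z_0)^2/R}.$$
On all four sides the integrand is therefore at most $4e^{10K+1-R}/(R-\frac12)^2$. The integral, divided by $2\pi$, is at most $1$ in modulus. Hence $|\gamma(\tau_0)|\le7$.

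*Step 2: from an interval to an annulus.* Let $p(z)=\sum_{i=-K}^Hp_iz^i$ satisfy $|p|\le1$ on $[z_1,z_2]$, where $0<z_1<z_2$. We claim that
$$|p(z)|\le e^2\quad\text{whenever}\quad9K^2z_1\le|z|\le z_2/(9H^2).\tag{1}$$

The function $\zeta=\sqrt{(z-z_1)/(z-z_2)}$ maps the complement of $[z_1,z_2]$ in the Riemann sphere conformally onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $\zeta_0=\sqrt{z_1/z_2}$. Cancelling the two poles of $p$ and applying the maximum principle gives
$$|p(z)|\le\Big|\frac{\zeta+\zeta_0}{\zeta-\zeta_0}\Big|^K\,\Big|\frac{1+\zeta}{1-\zeta}\Big|^H.$$
On the annulus in (1), $|\zeta|^2$ lies between $0.8|z|/z_2$ and $1.25|z|/z_2$. So $\zeta_0/|\zeta|\le0.4/K$ and $|\zeta|\le0.4/H$. Since $(1+u)/(1-u)\le e^{2.5u}$ for $0\le u\le0.4$, the claim follows.

*Step 3: the missing constant term.* Regard $\gamma$ as a Laurent polynomial in $v=\sqrt\tau$. Applying (1) to $\gamma/7$ shows that $|\gamma|\le7e^2$ on $R_1\le|v|\le R_2$, where
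$$R_1=9K^2\sqrt A,\qquad R_2=\sqrt{s/2}\,/(9H^2).$$
If only odd $i$ occur, then $\gamma^2/49$ is a Laurent polynomial in $\tau$ with exponents in $[-K,H]$. Applying (1) to it gives the same bound with
$$R_1=3K\sqrt A,\qquad R_2=\sqrt{s/2}\,/(3H).$$

In either case it remains to show that $R_2/R_1=O(\delta^{-2})$. Suppose $R_2\ge16R_1$, and put $\xi=\sqrt{2R_1/R_2}\le1/2$. Choose a lattice point $\tau\in[R_1R_2,2R_1R_2]\subset[A,s]$. Cauchy's estimates on the two boundary circles give $|c_i|\tau^{i/2}\le7e^2\xi^{|i|}$. Since $c_0=0$, we get $\delta\le\gamma(\tau)\le28e^2\xi$, as required. ∎

**Lemma 8** (Matching approximations). *Let $K\ge1$ and $0\le J\le K$ be integers, let $1\le A\le s$, and let $0<\eta<1$. Let $S\subset(0,2s]$ have at most $K$ points below $A$. In each case below, there is a function $\gamma(\tau)=\sum_ic_i(\tau/A)^{i/2}$ with $\sum_i|c_i|\le C^K$ and $|\gamma-1|\le\eta$ on $S$.*

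*(i) If $AK^2\max\{1,J\}^2\ge s/\eta^2$, the sum can be taken over odd $i$ with $-4K<i<2J$.*

*(ii) If $AK^4\ge s/\eta^2$, the sum can be taken over $-3K\le i\le-1$.*

*Proof.* Put $y=A/\tau$ and
$$Z(y)=\prod_{\sigma\in S,\ \sigma<A}(1-\sigma y/A).$$
Then $Z$ vanishes at the points of $S$ below $A$, lies in $[0,1]$ at the other points of $S$, and is at least $1$ for $y\le0$. The Chebyshev polynomials satisfy $|T_k|\le1$ on $[-1,1]$ and $T_k(1+u)\ge1+k^2u$ for $u\ge0$.

(i) Define
$$\omega(y)=\begin{cases}Z(y)\,T_K(1+A/s-2y),&J=0,\\[2pt] \frac12Z(y)\big[T_K(1-2y)+T_J\big(1-\frac{A}{sy}\big)\big],&J\ge1.\end{cases}$$
Then $|\omega(y)|\le1$ for $\tau\in S$. Also $\omega(-u)\ge1/\eta$ for every $u>0$. Indeed, for $J=0$ it is at least $AK^2/s$, and for $J\ge1$ it is at least
$$K^2u+\frac{AJ^2}{2su}\ge\sqrt{2AK^2J^2/s}.$$
Set
$$\gamma=\frac{\sqrt y}{\pi}\int_0^\infty\frac{1-\omega(y)/\omega(-u)}{y+u}\,\frac{du}{\sqrt u}.$$
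The measure $\sqrt y\,du/(\pi(y+u)\sqrt u)$ has total mass $1$, so $|\gamma-1|\le\eta$ on $S$.

The numerator in the integrand vanishes at $y=-u$. Its quotient by $y+u$ is therefore a Laurent polynomial in $y$ with exponents in $[-J,2K-1]$. We claim that this quotient is at most $C^K/(1+u)$ in modulus on $|y|=1$.

By the Chebyshev recurrence, the absolute values of the coefficients of $\omega$ sum to at most $18^K$. For $u\notin[\frac12,2]$, the claim follows from $|y+u|\ge(1+u)/3$. For $u\in[\frac12,2]$, it follows from $|y^j-(-u)^j|\le2^{|j|+1}|y+u|$. By Cauchy's estimate, every coefficient of the quotient obeys the same bound. Integrating coefficient by coefficient gives the stated form of $\gamma$.

(ii) Put $v=\sqrt y$ and $\omega(v)=Z(v^2)\,T_K(1+\sqrt{A/s}-2v)$. Then $|\omega(v)|\le1$ for $\tau\in S$, and $\omega(0)\ge K^2\sqrt{A/s}\ge1/\eta$. Take $\gamma=1-\omega(v)/\omega(0)$. ∎

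### A.2 Averaging over inputs of a given weight

Suppose $\varepsilon<\varepsilon_q(g)$. By linear programming duality, there is a function $\psi:\{0,1\}^n\to\mathbb R$, orthogonal to all polynomials of degree at most $q$, with
$$\sum_y|\psi(y)|=1,\qquad\sum_y\psi(y)g(y)=\varepsilon_q(g).$$
For $n\le t\le s$, let $\mu_{t,y}$ be the uniform distribution on inputs of weight $t$ with $(b_1,\dots,b_n)=y$. Put $\nu_t=\sum_y\psi(y)\mu_{t,y}$, and write $\nu_t[\cdot]$ for integration against this signed measure. It annihilates constants.

Let $\delta=(\varepsilon_q(g)-\varepsilon)/2$. Since $\varepsilon_q(g)\le1/2$, every successful read-off of $g(b_1,\dots,b_n)$ satisfies
$$2\delta\le\nu_t[r_0+r\cdot\vec a]\le1-2\delta\tag{2}$$
at each admissible weight $t\ge n$.

For a multi-index $\alpha=(\alpha_0,\dots,\alpha_m)$, write $b^\alpha=\prod_{k\ge1}b_k^{\alpha_k}$. Let $j(\alpha)$ be the number of indices $k>n$ with $\alpha_k>0$. Then
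$$\mu_{t,y}[b^\alpha]=\prod_{k=1}^ny_k^{\alpha_k}\prod_{l=0}^{j(\alpha)-1}\frac{t-\|y\|_1-l}{m-n-l}\ \le\ \Big(\frac s{m-n}\Big)^{j(\alpha)}.\tag{3}$$
Thus $\nu_t[b^\alpha]$ is a polynomial in $t$ of degree at most $j(\alpha)$. It vanishes if $|\alpha|\le q$, because the product in (3) has degree at most $|\alpha|$ in $y$.

**Lemma 9** (Expansion). *Assume only that $m-n\ge s^2$. Let $f=\sum_kf_k$ be the decomposition into Hermite degrees of a square-integrable function on Gaussian space $\mathbb R^N$. There are random variables $Y_\alpha(f)$, depending on $W$ but not on $t$, which vanish when $f_{|\alpha|}=0$ and have the following property. For integers $K,J\ge0$, define $\mathcal E_t(f)$ by*
$$\nu_t[f(Wx)]=\sum_{|\alpha|\le K,\ j(\alpha)\le J}Y_\alpha(f)\,\beta^{\alpha_0/2}\tau^{-|\alpha|/2}\,\nu_t[b^\alpha]\ +\ \mathcal E_t(f).\tag{4}$$
*If $n\le t\le s$ and $\tau\ge J+n+\beta$, then*
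$$\mathbb E\,\mathcal E_t(f)^2\le\|f\|_2^2\left[\Big(\frac s{m-n}\Big)^{J+1}+e\Big(\frac{J+n+\beta}{\tau}\Big)^K\right].$$

*Proof.* For a unit vector $x$,
$$e^{\xi\cdot Wx-|\xi|^2/2}=\prod_je^{x_j\xi\cdot W_j-x_j^2|\xi|^2/2}.$$
Comparing coefficients in $\xi$ gives $f_k(Wx)=\sum_{|\alpha|=k}x^\alpha Y_\alpha$, where $Y_\alpha$ has Hermite degree exactly $\alpha_j$ in the column $W_j$. In particular, the $Y_\alpha$ are orthogonal. Taking second moments gives
$$\sum_{|\alpha|=k}x^{2\alpha}\,\mathbb EY_\alpha^2=\|f_k\|_2^2\,|x|^{2k}$$
on the unit sphere, and hence everywhere. So $\mathbb EY_\alpha^2=\binom k\alpha\|f_k\|_2^2$.

By orthogonality and Jensen's inequality, it suffices to bound, for each $k$ and each $\mu=\mu_{t,y}$, the sum of
$$\binom k\alpha\beta^{\alpha_0}\tau^{-k}\mu[b^\alpha]^2$$
over the omitted $\alpha$ with $|\alpha|=k$.

The multinomial theorem gives $\sum_{|\alpha|=k}\binom k\alpha\beta^{\alpha_0}\tau^{-k}\mu[b^\alpha]=1$. By (3), the terms with $j(\alpha)>J$ therefore contribute at most $(s/(m-n))^{J+1}$. The other omitted terms have $k>K$. Grouping them by their support outside $\{0,\dots,n\}$ bounds their contribution by
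$$\sum_{j\le J}\binom{m-n}j\Big(\frac s{m-n}\Big)^{2j}\Big(\frac{j+n+\beta}\tau\Big)^k\le\sum_{j\le J}\frac1{j!}\Big(\frac{J+n+\beta}\tau\Big)^K.\qquad∎$$

### A.3 Lower bounds for one layer

**Lemma 10** (Read-offs are automatically small). *Consider a Gaussian layer with $40d\le\min\{e^{\sqrt s},e^{s/\beta}\}$. With probability at least $0.9$, every read-off satisfying $|r_0+r\cdot\vec a(b)|\le2$ on all inputs of weight between $s/4$ and $s$ has $\|r\|_\infty\le C\sqrt s$.*

*Proof.* All biases satisfy $\theta_i^2\le2s$, except with probability $2de^{-s/\beta}\le1/20$. Fix a neuron $i$. Condition on all other neurons and on its own bias $\theta$, with $\theta^2\le2s$.

Choose $s^3$ disjoint blocks of $s$ features. For one block, put $\langle u,v\rangle=2^{-s}\sum_bu(b)v(b)$, summing over inputs supported on the block with weight at least $s/4$. This measure has mass between $1/2$ and $1$. Let $U$ be the span of the constant function and the other neurons, so that $\dim U\le d$. Put
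$$Z_b=w_i\cdot b+\theta,\qquad\phi(b)=\mathrm{ReLU}(Z_b),\qquad\chi(b)=\cos Z_b.$$
We show that $\chi$ correlates with $\phi$ and is nearly orthogonal to $U$.

Let $p$ be the density of $Z_b\sim\mathcal N(\theta,t)$, and let $G(z)=zp(z)$. Three integrations by parts give
$$\mathbb E\,\phi(b)\chi(b)=\int_0^\infty G(z)\cos z\,dz=-p(0)+\int_0^\infty G'''(z)\sin z\,dz.$$
Since $|\theta|/\sqrt t\le\sqrt8$, we have $p(0)\ge c/\sqrt s$, and rescaling $z$ by $\sqrt t$ shows that $\int|G'''|=O(1/t)$. Hence $\mathbb E\langle\phi,\chi\rangle\le-c/\sqrt s$.

For a fixed real unit vector $u$, comparing $\chi$ with $e^{\mathrm iZ_b}$ gives
$$\mathbb E\langle u,\chi\rangle^2\le4^{-s}\sum_{b,b'}u(b)u(b')e^{-\|b-b'\|_2^2/2}\le\Big(\frac{1+e^{-1/2}}2\Big)^s\le e^{-s/5}.$$
The middle step uses $2|u(b)u(b')|\le u(b)^2+u(b')^2$. So the projection onto $U$ satisfies $\mathbb E\|P_U\chi\|^2\le de^{-s/5}$.

Let $\Delta$ be the distance from $\phi$ to $U$. Since $\|\chi\|\le1$,
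$$\Delta\ge|\langle\phi,\chi\rangle|-\|\phi\|\,\|P_U\chi\|.$$
Also $\mathbb E\Delta^2\le\mathbb E\|\phi\|^2\le3s$. It follows that $\mathbb E\Delta\ge c/\sqrt s$. By (F4), $\Delta\ge c/(2\sqrt s)$ with probability $\Omega(s^{-2})$.

The $s^3$ blocks are conditionally independent, so some block has this property except with probability $e^{-\Omega(s)}$. On that block, $|r_i|\Delta\le\|r_0+r\cdot\vec a\|\le2$. A union bound over $i$ completes the proof. ∎

**Lemma 11.** *Let $\varepsilon<\varepsilon_1(g)$, and allow the weights $s_0\le t\le s$, where $s_0\le s/4$. For integers $J\ge0$ and $K\ge2J+1$, put*
$$A=120(K+n+s_0+\beta),\qquad\lambda=\Big(\frac{2s}m\Big)^{J+1}+e\Big(\frac{2(J+n+\beta)}A\Big)^K.$$
*There is a constant $c_*>0$ with the following property. If $AK^2(2J+1)^2\le c_*s$ and $d\le s^{-3}\min\{\lambda^{-1/2},e^{\sqrt s},e^{s/\beta}\}$, then a Gaussian layer $\varepsilon$-linearly represents $g(b_1,\dots,b_n)$ with probability at most $1/5$.*

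*Proof.* Consider the weights $t$ with $A/2\le\tau\le s$. They satisfy $t\ge\max\{n,s_0\}$. Apply Lemma 9, with $q=1$, to each function $f^{(i)}(z)=\mathrm{ReLU}(z_i)$. By Markov's inequality, with probability at least $0.9$,
$$\sum_{t,i}|\mathcal E_t(f^{(i)})|\le10sd\sqrt\lambda\le10s^{-2}.$$
Suppose this event and the event of Lemma 10 both hold, and that a successful read-off exists. By (4),
$$\nu_t[r_0+r\cdot\vec a]=\gamma(\tau)+\sqrt\tau\sum_ir_i\,\mathcal E_t(f^{(i)}),$$
where $\gamma$ collects the retained terms. The last term is $O(1/s)$, so (2) gives $\delta\le\gamma(\tau)\le1$.

In $\gamma$, the terms with $|\alpha|=1$ vanish by the choice of $\psi$. Those with odd $|\alpha|\ge3$ vanish by (F1). Each remaining term is $\tau^{(1-|\alpha|)/2}$ times a polynomial in $\tau$ of degree at most $J$. So $\gamma$ involves only powers $\tau^{i/2}$ with $i$ odd and $-K\le i\le2J+1$. For $c_*<1/C_\delta$, this contradicts Lemma 7. ∎

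In the next two proofs, $c_1$ is a sufficiently small constant.

**Lower bound in Theorem 2.** Take $K=\lfloor c_1E\rfloor$ and $J=\lfloor K/\log m\rfloor$. The definition of $E$ gives
$$E^3\max\{1,E/\log m\}^2=s.\tag{5}$$
Hence $AK^2(2J+1)^2=O(c_1^3s)$. Since $2s/m\le m^{-1/2}$, we have $\lambda\le e^{-K/2}+e\cdot60^{-K}$. As $s^{1/5}\le E\le s^{1/3}$, Lemma 11 rules out every $d\le e^{cE}$. ∎

**Lower bounds in Theorems 1 and 3.** Take $K=\lfloor c_1D\rfloor$ and $J=0$. If $K<n$, then $\Lambda=O(\log s)$ and the bound in Theorem 3 is trivial. Otherwise $AK^2\le360c_1^2s$ and
$$K\log\frac A{2(n+\beta)}=K\log\Big(60+60\,\frac{K+s_0}{n+\beta}\Big)\ge c\Lambda.$$
We have $\Lambda\le s^{1/3}\log(2+s)$, so $2s/m\le e^{-\Lambda/2}$ and $\Lambda\le\sqrt s$. Also $\Lambda\le\sqrt{s/\beta}\,\log(2+s/\beta)\le2s/\beta$. All three terms of the minimum in Lemma 11 are thus $\Omega(e^{c'\Lambda})$ for a constant $c'>0$. This gives the lower bound in Theorem 3. Setting $s_0=\beta=0$ gives the one in Theorem 1. ∎

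### A.4 The lower bound at any depth

**Proof of Theorem 5.** Condition on $F$. Let $K=\lfloor c_1s^{1/5}\rfloor$ with $c_1$ small, and consider the weights $60K\le t\le s$. Choose $c$ so that $(n/60K)^K\le s^{-cs^{1/5}}$, and put $B=\min\{m,s^{cs^{1/5}}\}$. We show that if $d\le s^{-q-7}B$, then the success probability is at most $1/5$.

*The reference sample.* Let $V$ be the span of the constant function and the coordinates of $F$. Reserve the last $p=s^2(d+1)\le m/2$ columns of $W$, and call them $z_1,\dots,z_p$. Define
$$\|f\|_*^2=\sum_{j=1}^pf(z_j)^2,\qquad\Omega=\{z:\ |f(z)|\le\|f\|_*\text{ for all }f\in V\}.$$

Let $z_0$ be a further independent standard Gaussian vector. Consider the orthogonal projection onto the subspace $\{(f(z_0),\dots,f(z_p)):f\in V\}$. If $z_0\notin\Omega$, its diagonal entry at index $0$ exceeds $1/2$. Its trace is at most $d+1$, so exchangeability gives
$$\Pr[z_0\notin\Omega]\le\frac{2(d+1)}{p+1}\le\frac2{s^2}.$$

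Choose a basis of $V$ modulo the null space of $\|\cdot\|_*$, orthonormal for this seminorm. Multiply it by the indicator of $\Omega$ to obtain functions $h_l$. By the definition of $\Omega$, null functions vanish on $\Omega$, and $\sum_lh_l^2\le1$ everywhere. Each $f\in V$ therefore satisfies $f1_\Omega=\sum_l\xi_lh_l$ with $\|\xi\|_2=\|f\|_*$.

*Two likely events.* Define $\mu_{t,y}$ and $\nu_t$ using only the first $m-p$ features. For each such input, $Wx$ is standard Gaussian and independent of the reference sample. By Markov's inequality, with probability at least $0.9$,
$$\sum_t\sum_y|\psi(y)|\,\mu_{t,y}\{b:Wx\notin\Omega\}\le20/s.\tag{6}$$
Apply Lemma 9 with $J=\beta=0$ to each $h_l$, conditionally on the reference sample. The bracket in that lemma is at most $4s/B$. So, with probability at least $0.9$,
$$\sum_{t,l}\mathcal E_t(h_l)^2\le40s^2/B.\tag{7}$$

*The contradiction.* Suppose (6) and (7) hold and a successful read-off exists. If $q=0$, put $f=r_0+r\cdot F$. If $q\ge1$, put $f=r\cdot F$, and note that the input $b=0$ forces $|r_0|\le2$. In both cases, $t^{q/2}|f(Wx)|\le4$ for every nonzero input. The inputs of weight one then give $\|f\|_*\le4\sqrt p$.

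The quantity in (2) equals $t^{q/2}\nu_t[f(Wx)]$. By (6), replacing $f$ with $f1_\Omega$ changes it by at most $80/s$. By (7) and Cauchy–Schwarz, dropping the remainders in (4) changes it by at most
$$s^{q/2}\cdot4\sqrt p\cdot\sqrt{40s^2/B}=O(s^{-3/2}).$$
Since $J=0$ and the terms with $|\alpha|\le q$ vanish, what remains has the form
$$\gamma(t)=\sum_{q<k\le K}c_k\,t^{(q-k)/2}.$$
It has no constant term and lies in $[\delta,1]$ at all integers in $[60K,s]$. Lemma 7, with $A=120K$ and $H=1$, gives $s\le120C_\delta K^5$. This is false for small $c_1$. ∎

### A.5 Constructing the read-offs

Let $\bar x=m^{-1/2}\sum_{j\ge1}x_j$. Say that a polynomial has *degree at most $k$ and cost at most $M$* if it is a linear combination of products of at most $k$ of the unit linear forms $x_0,\dots,x_m,\bar x$, with coefficients whose absolute values sum to at most $M$. Under multiplication, degree bounds add and cost bounds multiply.

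**Lemma 12** (Sampling). *Let $M\ge1$ and $0<\eta<1$. Take at most $m^n$ polynomials of degree at most $k$ and cost at most $M$, and let*
$$d\ge C^{k+1}M^2\eta^{-2}s^2\log m.$$
*In each case below, with probability at least $1-1/m$, every one of these polynomials $P$ has a vector $r$ with $|r\cdot\vec a(b)-\sqrt\tau P(x)|\le\eta$ on all inputs with $\tau>0$.*

*(i) The network is a Gaussian layer, and every product has degree one or even degree.*

*(ii) The network is that of Theorem 6, with $\beta=0$.*

*Proof.* (i) By (F1) and (F2), each permitted product of $j$ forms equals $\mathbb E[\pi(w)\,\mathrm{ReLU}(w\cdot x)]/(\sigma_j\sqrt{j!})$, where $\pi$ is the corresponding Wick product. Summing gives a function $\rho$ with
$$P(x)=\mathbb E[\rho(w)\,\mathrm{ReLU}(w\cdot x)],\qquad\|\rho\|_4\le L:=C^{k+1}M,$$
for all unit vectors $x$.

For $\xi>0$, put $T=L^2/\xi$ and $\tilde\rho=\rho1_{|\rho|\le T}$, and take $r_i=\tilde\rho(w_i)/d$. Here $w_i$ is the $i$th row of $W$. Truncation changes the expectation by at most $\mathbb E[\rho^2|w\cdot x|]/T\le\xi$. For $X=\tilde\rho(w)\mathrm{ReLU}(w\cdot x)$ and integers $p\ge2$,
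$$\mathbb E|X|^p\le T^{p-2}L^2\sqrt{(2p-1)!!}\le p!\,L^2T^{p-2}.$$
So (F3) gives
$$\Pr\big[\,|r\cdot\mathrm{ReLU}(Wx)-P(x)|>2\xi\,\big]\le2e^{-d\xi^2/(6L^2)}.\tag{8}$$
Take $\xi=\eta/(3\sqrt s)$, use $\tau\le2s$, and apply a union bound over the at most $(m+1)^{s+n}$ pairs of an input and a polynomial. Note that (8) holds for products of any unit linear forms.

(ii) Put $h(x)=\sqrt{2/d}\,\mathrm{ReLU}(W_1x)$. For each of our unit forms $v\cdot x$, put $\tilde v=\sqrt{2/d}\,W_1v$. Also put $u=\sqrt{\pi/d}\,(1,\dots,1)$. The quantities
$$\tilde v\cdot h(x),\qquad u\cdot h(x),\qquad\|h(x)\|^2,\qquad\|\tilde v\|^2$$
have means $v\cdot x$, $1$, $1$ and $2$ respectively. Each is an average of $d$ independent variables that satisfy (F3) with absolute constants. For $\xi\le1/2$ and $d\ge C\xi^{-2}s\log m$, all are within $\xi$ of their means on all inputs, with probability at least $1-1/(2m)$.

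Condition on such a $W_1$. Form $\tilde P$ from $P$ by replacing each $v$ with $\tilde v$ and multiplying each product of odd degree by the linear form $u$. Then $\tilde P$ is even and, in terms of unit forms, has cost at most $2^{k+1}M$. At $z=h(x)/\|h(x)\|$, comparing factor by factor gives
$$\big|\,\|h(x)\|\,\tilde P(z)-P(x)\big|\le C^{k+1}M\xi.$$
Up to a fixed scalar, $\vec a(b)=\sqrt t\,\|h(x)\|\,\mathrm{ReLU}(W_2z)$. Choose $\xi=\eta/(2C^{k+1}M\sqrt s)$. Now apply (8) to $\tilde P$ and $W_2$, with accuracy $\eta/(4\sqrt s)$, and take the same union bound. ∎

**Upper bounds in Theorems 1, 2, 3 and 6.** Let $\gamma$ come from Lemma 8, with $S$ the set of values of $\tau$ on admissible nonzero inputs. We first write $b_j\gamma(\tau)$ as a polynomial $Q_j(x)$. For $i<0$,
$$b_j(\tau/A)^{i/2}=A^{|i|/2}x_j^{|i|}=A^{|i|/2}x_j\,(x_0/\sqrt\beta)^{|i|-1},$$
where we use the last expression if $\beta\ge1$ and the middle one otherwise. Positive $i$ will occur only when $\beta=0$, and then
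$$b_j(\tau/A)^{i/2}=A^{-i/2}x_j\,(\sqrt m\,\bar x)^{i+1}.$$
So $Q_j$ has degree at most $4K$ and cost at most
$$M_0=C^K\sqrt A\,\Big(1+\frac A{\max\{1,\beta\}}\Big)^{2K}m^J,$$
with $J=0$ in case (ii) of Lemma 8. In case (i), $Q_j$ is odd.

Expand the desired output as a multilinear polynomial in $b$, and put its constant term into $r_0$. This also handles the input $b=0$ when $\beta=0$. For each nonconstant monomial $\prod_{j\in I}b_j$, choose $l\in I$ and put $P_I=x_l\prod_{j\in I}Q_j$, with one more factor $Q_l$ if $|I|$ is even. Then $P_I$ is even in case (i), and
$$\sqrt\tau P_I(x)=\gamma(\tau)^{e_I}\prod_{j\in I}b_j,\qquad e_I\le n+1.$$
If $\eta$ in Lemma 8 is a sufficiently small constant, the total error is at most $\varepsilon/2$. By Lemma 12 with accuracy $\varepsilon/4$, width $M_0^{O(1)}s^2\log m$ suffices.

It remains to choose the parameters. Let $C_1$ be a sufficiently large constant.

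- *Theorems 1 and 3.* Use case (i) with $K=\lceil C_1D\rceil$, $J=0$ and $A=\min\{s,K+s_0+\beta\}$. At most $K$ points of $S$ lie below $A$, and $AK^2\ge C_1^2s/2$. We get $\log M_0=O(\Lambda+\log s)$.
- *Theorem 2.* Use case (i) with $A=K=\lceil C_1E\rceil$. Take $J=0$ if $E\le\log m$, and $J=\lceil E/\log m\rceil$ otherwise. The hypothesis of Lemma 8 follows from (5). Since $m^J\le e^{2E}$, we get $M_0=s^{O(E)}$.
- *Theorem 6.* Use case (ii) with $A=K=\lceil C_1s^{1/5}\rceil$, which gives $M_0=s^{O(s^{1/5})}$.

For the last claim of Theorem 6, apply Lemma 12(ii) to the exact identities $b_k=\sqrt t\,x_k$ and $b_kb_\ell=\sqrt t\,\sqrt m\,x_kx_\ell\bar x$. These have degree at most $3$ and cost at most $\sqrt m$. ∎

**Proof of Proposition 4.** Parts (a)–(c) follow from Lemma 12(i). For (a), let $P$ be the linear part of a best affine approximation to $g$. For (b), take $P=\sqrt t\,x_kx_\ell$ at the given weight $t$. For (c), take $P=x_kx_\ell$ and $\eta=1/(3\sqrt s)$, and note that $\sqrt tP(x)=b_kb_\ell/\sqrt t$.

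For (d), let $u,v\in\{0,1\}^m$ have independent entries, equal to $1$ with probability $p=\varepsilon/(4s)$. Two bias-free neurons compute
$$\min\{u\cdot b,v\cdot b\}=\mathrm{ReLU}(u\cdot b)-\mathrm{ReLU}((u-v)\cdot b).$$
The variable $p^{-2}u_kv_\ell\min\{u\cdot b,v\cdot b\}$ lies in $[0,s/p^2]$, and its mean is within $2ps=\varepsilon/2$ of $b_kb_\ell$. Average $s^{O(1)}\log m$ independent copies, and apply (F3) and a union bound. ∎

## B Statistical tools

Let $\mathrm{He}_k$ be the Hermite polynomials, normalized so that $\mathbb E\,\mathrm{He}_k(Z)^2=k!$ for $Z\sim\mathcal N(0,1)$.

**(F1) The ReLU expansion.** Integration by parts gives $\mathrm{ReLU}=\sum_k\sigma_k\mathrm{He}_k/\sqrt{k!}$, where $\sigma_0=1/\sqrt{2\pi}$, $\sigma_1=1/2$, and $\sigma_k=0$ for odd $k\ge3$. For even $k\ge2$,
$$|\sigma_k|=\frac{(k-3)!!}{\sqrt{2\pi\,k!}}\ge\frac{k^{-3/2}}{\sqrt{2\pi}}.$$

**(F2) Wick products and hypercontractivity** (Janson, 1997, Chapters 3 and 5). Let $w$ be a standard Gaussian vector, and let $v_1,\dots,v_k,x$ be unit vectors. The projection $\pi(w)$ of $\prod_i(v_i\cdot w)$ onto Hermite degree $k$ satisfies
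$$\mathbb E[\pi(w)\,\mathrm{He}_k(w\cdot x)]=k!\prod_i(v_i\cdot x),\qquad\|\pi\|_4\le3^{k/2}\|\pi\|_2\le3^{k/2}\sqrt{k!}.$$

**(F3) Bernstein's inequality** (Boucheron et al., 2013, Section 2.8). Let $X_1,\dots,X_d$ be independent copies of $X$, where $\mathbb E|X|^p\le\frac12p!\,vT^{p-2}$ for all integers $p\ge2$. Then
$$\Pr\Big[\Big|\frac1d\sum_iX_i-\mathbb EX\Big|\ge\xi\Big]\le2\exp\Big(-\frac{d\xi^2}{2(v+T\xi)}\Big).$$

**(F4) The Paley–Zygmund inequality.** If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\Pr[X\ge\frac12\mathbb EX]\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$.
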